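# A MAXIMUM PRINCIPLE FOR MULTIOBJECTIVE FREDHOLM CONTROL PROBLEMS OF FINITE DEFECT, WITH A CONVERSE FOR SMOOTH EQUATIONS AND COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** W. W. Breckner proved a maximum principle for multiobjective control of a Fredholm integral equation in a Banach space, assuming smooth data and a bijective linearization. We obtain the principle, with an adjoint functional among the multipliers, when the range of the linearization has finite codimension. The objective and constraint integrands need only be continuous and, with an integrable bound, differentiable along the optimal process. The equation may contain a compact term with similar regularity. For a smooth equation, a relatively compact control set and a piecewise continuous reference control, we then prove an exact criterion: the principle is a necessary condition for all such objectives and constraints if and only if the cone of first variations of the equation is not a proper dense subset of the space of continuous trajectories.

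*Mathematics Subject Classification.* 49K21, 49K27, 90C29.

## 1. Introduction

W. W. Breckner stated in [5, Theorem 5.1], and proved in full in [6, Theorem 2], a maximum principle for a multiobjective problem governed by a Fredholm integral equation in a Banach space $\mathcal W$. His data are continuously differentiable in the state, and their derivatives satisfy an equicontinuity and a boundedness condition. His main hypothesis is that the operator $A$ of the linearized equation is bijective, which excludes resonance. Related maximum principles for integral equations are due to W. H. Schmidt [17] and T. Roubíček [16]. Our aim is to determine what must be required of $A$.

For smooth problems, finite codimension is a classical sufficient condition; see A. D. Ioffe and V. M. Tikhomirov [11], and also [2]. Versions that take the control variations into account, for controls forming a complete metric space, are given in [12], [13]. Individual counterexamples in infinite dimensions are well known (see [12, Chapter 4]), and [14] shows, in a Hilbert space setting, that a weak convergence step of the usual proof needs finite codimension. In another direction, H. Halkin [9] used Brouwer's theorem to treat finitely many constraints that are differentiable only at the solution. Maximum principles under reduced smoothness for ordinary differential equations, where resonance does not occur, can be found in [18], [4] and, for several objectives, in [10].

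Theorem 2 below proves the maximum principle when the range of $A$ has finite codimension and the continuous data are differentiable only along the optimal process, with an integrable bound. The integrand of the equation must be the sum of a smooth term and a compact one. If $\dim\mathcal W<\infty$, this decomposition and the condition on $A$ are automatic. The theorem contains Breckner's result. Its smooth case follows the pattern of [11], [2]; what it adds to that pattern is the treatment of resonance without continuous differentiability or Lipschitz continuity.

Theorem 3 is a converse for each individual nonlinear equation. It assumes that the equation is smooth, the control set is relatively compact and the reference control is piecewise continuous. If the range of $A$ has infinite codimension, then either the principle holds trivially, with a multiplier that ignores the objective, or it fails for some objective admitted in Theorem 2 for which the process is globally optimal. We have not found such a result in the literature. Finally, Theorem 4 characterizes the continuous linearized kernels for which the principle holds in all smooth problems, with arbitrary control sets.

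## 2. Notations

All linear spaces are real. The dual of a Banach space $\mathcal X$ is $\mathcal X^*$, and $\langle p,x\rangle$ is the value of $p\in\mathcal X^*$ at $x$. We write $B(x,r)$ for a closed ball and put $B^n_+(r)=\{t\in\mathbb R^n_+\mid \|t\|\le r\}$. For a continuous linear operator $A$, we denote by $A^*$ its adjoint, by $\operatorname{ran}A$ its range, and by $\operatorname{codim}A$ its *defect*, that is, the algebraic codimension of $\operatorname{ran}A$. The derivative with respect to the $n$th variable is denoted by $d_n$.

A continuous linear operator $L$ is the *Hadamard derivative* of $f$ at $x_0$ if
$$[f(x_0+\varepsilon_ky_k)-f(x_0)]/\varepsilon_k\to Ly\quad\text{whenever }\varepsilon_k\downarrow0,\ y_k\to y .$$
A Fréchet derivative is also a Hadamard derivative.

Besides Schauder's fixed point theorem, we use the following standard facts about Banach spaces.

(T1) If $\operatorname{codim}A<\infty$, then $\operatorname{ran}A$ is closed. By the Bartle–Graves theorem [3], [15], there are a continuous map $A^-$ on $\operatorname{ran}A$ and a number $c>0$ such that $AA^-(y)=y$ and $\|A^-(y)\|\le c\|y\|$.

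(T2) $A$ is surjective if and only if $\inf\{\|A^*p\|\mid\|p\|=1\}>0$.

(T3) The closed convex hull of a relatively compact set is compact. If a map sends a neighbourhood of $x_0$ into a compact set and has a Fréchet derivative at $x_0$, then this derivative is a compact operator.

(T4) Let $G$ be a continuous map from a metric space into a Banach space, and let $Q$ be compact. For every $\varepsilon>0$ there is a $\delta>0$ such that $\|G(a)-G(b)\|<\varepsilon$ whenever $a\in Q$ and $\operatorname{dist}(a,b)<\delta$.

## 3. A Necessary Optimality Condition

Let $\mathcal X,\mathcal Y,\mathcal Z_1,\mathcal Z_2$ be Banach spaces, let $\mathcal Z=\mathcal Z_1\times\mathcal Z_2\times\mathbb R^m$, and let $U$ be a nonempty set. Consider maps
$$F:\mathcal X\times U\to\mathcal Y,\qquad f=(f_1,f_2,f_3):\mathcal X\times U\to\mathcal Z,$$
and convex sets $K_1\subseteq\mathcal Z_1$, $K_2\subseteq\mathcal Z_2$, $K_3\subseteq\mathbb R^m$ such that
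$$K_1\text{ is a cone},\qquad \operatorname{int}K_1\ne\emptyset,\qquad\operatorname{int}K_2\neq\emptyset. \tag{1}$$
We study the problem

(CP) $\quad f_1(x,u)\longrightarrow_{K_1}\max$ weakly, subject to $F(x,u)=0$, $f_2(x,u)\in K_2$, $f_3(x,u)\in K_3$.

A feasible pair $(x_0,u_0)$ is a *local solution* if $x_0$ has a neighbourhood such that no feasible pair $(x,u)$ with $x$ in this neighbourhood satisfies $f_1(x,u)-f_1(x_0,u_0)\in\operatorname{int}K_1$.

Let $\Lambda$ be the set of all $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in\mathcal Z^*$ satisfying
$$\langle\lambda_1,z\rangle\ge0\quad(z\in K_1),\qquad \langle\lambda_i,z-f_i(x_0,u_0)\rangle\ge0\quad(z\in K_i,\ i=2,3).$$
When $K_i$ is a cone, the second condition says that $\lambda_i$ belongs to the dual cone and that $\langle\lambda_i,f_i(x_0,u_0)\rangle=0$.

The next theorem combines the Lyusternik–Graves iteration with a fixed point argument in the manner of [9]. Schauder's theorem is used in a proof of the maximum principle also in [1].

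**THEOREM 1.** Let $(x_0,u_0)$ be a local solution to (CP). Suppose that, at $x_0$, the map $F(\cdot,u_0)$ has a Fréchet derivative $A$ with $\operatorname{codim}A<\infty$, and $f(\cdot,u_0)$ has a Hadamard derivative $L$. Let $D\subseteq\mathcal Y\times\mathcal Z$ be nonempty. Suppose that for any $d^1,\dots,d^n\in D$ there are a number $r>0$, a map $\omega:B^n_+(r)\to U$ and continuous maps $g,h:B(x_0,r)\times B^n_+(r)\to\mathcal Y$ with the following properties:

(i) on $B(x_0,r)\times B^n_+(r)$ the map $(x,t)\mapsto f(x,\omega(t))$ is continuous, and
$$F(x,\omega(t))=A(x-x_0)+h(x,t)+g(x,t);$$

(ii) for each $\kappa>0$ there is a $\delta>0$ such that $h(\cdot,t)$ is $\kappa$-Lipschitz on $B(x_0,\delta)$ for all $t\in B^n_+(\delta)$;

(iii) the range of $g$ is relatively compact, and $g(x,t)=o(\|x-x_0\|+\|t\|)$;

(iv) as $(x,t)\to(x_0,0)$,
$$(F,f)(x,\omega(t))-(F,f)(x,u_0)=t_1d^1+\dots+t_nd^n+o(\|t\|).$$

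Then there is a nonzero pair $(\lambda,p)\in\Lambda\times\mathcal Y^*$ such that
$$A^*p=L^*\lambda\quad\text{and}\quad\langle\lambda,b\rangle\le\langle p,a\rangle\ \text{ for all }(a,b)\in D .$$

*Proof.* After translations we have $x_0=0$ and $f(x_0,u_0)=0$, so that $0\in K_2$ and $0\in K_3$. Write $\mathcal Y=\operatorname{ran}A\oplus\mathcal Y_0$, and let $P$ be the corresponding continuous projection onto $\operatorname{ran}A$. Put
$$E=\mathcal Y_0\times\{0\}\times\{0\}\times\mathbb R^m,\qquad M=\operatorname{int}K_1\times\operatorname{int}K_2\times K_3 .$$

*Step 1: separation.* Let $\Sigma$ be the convex set of all points
$$(Ay,Ly)+\sum_jt_jd^j-(0,z),$$
where the sum is finite, $y\in\mathcal X$, $t_j\ge0$, $d^j\in D$ and $z\in M$. Its closure contains $0$.

Suppose that a nonzero continuous functional $(-p,\lambda)$ is nonpositive on $\Sigma$. Scaling $y$ and the $t_j$ gives the two asserted relations. Moreover, $\lambda$ is nonnegative on $\operatorname{cl}M$, whence $\lambda\in\Lambda$. We therefore assume that there is no such functional, and derive a contradiction.

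The range $\mathcal N$ of the operator $(y,z_1,z_2)\mapsto(Ay,Ly-(z_1,z_2,0))$ satisfies $\mathcal N+E=\mathcal Y\times\mathcal Z$. Thus $\mathcal N$ has finite codimension and is closed. By the open mapping theorem, each point of $\Sigma$ remains in $\Sigma$ under small translations along $\mathcal N$.

The image of $\Sigma$ in the quotient by $\mathcal N$ lies in no affine hyperplane, since such a hyperplane would contain $0$ and give an excluded functional. Hence finitely many points of $\Sigma$ project onto the vertices of a simplex of full dimension. The sum of their convex hull and a small ball of $\mathcal N$ lies in $\Sigma$ and has interior points. The separation theorem now forces $0\in\operatorname{int}\Sigma$.

Choose a simplex $\Delta\subseteq E\cap\Sigma$ which is a neighbourhood of $0$ in $E$. Represent its vertices as points of $\Sigma$ and interpolate. This gives $d^1,\dots,d^n\in D$ and affine maps $y:\Delta\to\mathcal X$, $t:\Delta\to\mathbb R^n_+$, $z:\Delta\to M$ such that
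$$(Ay(e),Ly(e))+\sum_jt_j(e)d^j=e+(0,z(e))\qquad(e\in\Delta). \tag{2}$$
Take $\omega,g,h$ associated with $d^1,\dots,d^n$, and fix $R>\max_{e\in\Delta}(\|y(e)\|+\|t(e)\|)$.

*Step 2: solution modulo $\mathcal Y_0$.* For small $\varepsilon>0$, let $Q_\varepsilon$ be the closed convex hull of $g(B(0,R\varepsilon)\times B^n_+(R\varepsilon))$. By (iii), this set is compact and its elements have norm $o(\varepsilon)$. All estimates below are uniform in $(e,q)\in\Delta\times Q_\varepsilon$.

Put $u_e=\omega(\varepsilon t(e))$. Since $y(\Delta)$ is compact, the differentiability assumptions, (iv) and (2) give
$$(F,f)(x,u_e)=\varepsilon e+\varepsilon(0,z(e))+o(\varepsilon)\quad\text{if }x=\varepsilon y(e)+o(\varepsilon). \tag{3}$$
Define $G(x)=Ax+h(x,\varepsilon t(e))+q$ and
$$x^0=\varepsilon y(e),\qquad x^{k+1}=x^k-A^-(PG(x^k)).$$
On $B(0,R\varepsilon)$ we have $G(x)=F(x,u_e)+o(\varepsilon)$, so (3) yields $PG(x^0)=o(\varepsilon)$. Furthermore,
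$$PG(x^{k+1})=P[h(x^{k+1},\varepsilon t(e))-h(x^k,\varepsilon t(e))].$$
By (ii) and (T1), for small $\varepsilon$ the norm of $PG(x^k)$ is at least halved at each step, as long as the iterates stay in $B(0,R\varepsilon)$. They do stay there, since by induction $\|x^k-x^0\|\le2c\|PG(x^0)\|=o(\varepsilon)$.

The iterates are continuous in $(e,q)$ and converge uniformly. Their limit $\xi=\xi(e,q)$ is therefore continuous, and
$$G(\xi)\in\mathcal Y_0,\qquad \xi=\varepsilon y(e)+o(\varepsilon),\qquad\|\xi\|\le R\varepsilon .$$

*Step 3: a fixed point.* The vector
$$\zeta(e,q)=\big(G(\xi),\,0,\,0,\,f_3(\xi,u_e)-\varepsilon z_3(e)\big)$$
belongs to $E$ and equals $\varepsilon e+o(\varepsilon)$ by (3). Hence, for small $\varepsilon$, the continuous map
$$(e,q)\longmapsto\big(e-\zeta(e,q)/\varepsilon,\ g(\xi,\varepsilon t(e))\big)$$
sends the compact convex set $\Delta\times Q_\varepsilon$ into itself. By Schauder's theorem it has a fixed point. At this point,
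$$F(\xi,u_e)=G(\xi)=0,\qquad f_3(\xi,u_e)=\varepsilon z_3(e)\in K_3.$$

For $i=1,2$, the set $z_i(\Delta)$ is a compact subset of $\operatorname{int}K_i$. So (3) gives $f_i(\xi,u_e)\in\varepsilon\operatorname{int}K_i\subseteq\operatorname{int}K_i$ for small $\varepsilon$. Since $\|\xi\|\le R\varepsilon$, this contradicts local optimality. ∎

## 4. The Maximum Principle

Let $I=[0,T]$ with $T>0$, let $\mathcal W\ne\{0\}$ and $\mathcal V$ be Banach spaces, and let $\emptyset\ne V\subseteq\mathcal V$. From now on $\mathcal X=C(I,\mathcal W)$, with the maximum norm.

As in [6], $PC(I,V)$ consists of the piecewise continuous controls that are continuous at $0$ and left continuous on $]0,T]$; their one-sided limits exist in $\operatorname{cl}V$. The set $U$ may be either $PC(I,V)$ or the set of all measurable maps $u:I\to V$ whose range is relatively compact in $\mathcal V$. All results below hold for both choices.

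Let $\mathcal Z$ and the sets $K_i$ be as in Section 3, and let
$$\varphi=(\varphi_1,\varphi_2,\varphi_3):I\times\mathcal W\times\operatorname{cl}V\to\mathcal Z,\qquad\phi:I\times I\times\mathcal W\times\operatorname{cl}V\to\mathcal W$$
be continuous. By (T4), $\Phi(\tau,w,v)=\phi(\cdot,\tau,w,v)$ defines a continuous map into $\mathcal X$. For any continuous map $G$ from $I\times\mathcal W\times\operatorname{cl}V$ into a Banach space, we put
$$\widehat G(x,u)=\int_0^TG(\tau,x(\tau),u(\tau))\,d\tau .$$
The problem is

(ECP) $\quad\widehat\varphi_1(x,u)\longrightarrow_{K_1}\max$ weakly

subject to $(x,u)\in\mathcal X\times U$, $\widehat\varphi_2(x,u)\in K_2$, $\widehat\varphi_3(x,u)\in K_3$ and
$$x(\sigma)=\int_0^T\phi(\sigma,\tau,x(\tau),u(\tau))\,d\tau\qquad(\sigma\in I). \tag{4}$$

A pair $(x,u)\in\mathcal X\times U$ satisfying (4) is a *process*. Given a process $(x_0,u_0)$, we say that a continuous map $G$ as above is:

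- *smooth*, if the Fréchet derivative $d_2G$ exists everywhere and is continuous;
- *differentiable along* $(x_0,u_0)$, if there are $r>0$ and $l\in L^1(I)$ such that, for almost every $\tau$, the map $G(\tau,\cdot,u_0(\tau))$ is Fréchet differentiable at the point $x_0(\tau)$ and
$$\|G(\tau,x_0(\tau)+w,u_0(\tau))-G(\tau,x_0(\tau),u_0(\tau))\|\le l(\tau)\|w\|\quad(\|w\|\le r);$$
- *Hadamard differentiable along* $(x_0,u_0)$, if the same holds with Hadamard derivatives;
- *compact along* $x_0$, if for each compact $V_0\subseteq\operatorname{cl}V$ there is an $r>0$ such that $G$ maps $\{(\tau,w,v)\mid\|w-x_0(\tau)\|\le r,\ v\in V_0\}$ into a compact set.

By (T4) and the mean value theorem, a smooth map is differentiable along every process, and $\Phi$ is smooth whenever $d_3\phi$ exists and is continuous.

When $\Phi$ is differentiable and $\varphi$ is Hadamard differentiable along $(x_0,u_0)$, we define
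$$Sy=\int_0^Td_2\Phi(\tau,x_0(\tau),u_0(\tau))y(\tau)\,d\tau,\qquad A=\mathrm{id}-S,$$
$$Ly=\int_0^Td_2\varphi(\tau,x_0(\tau),u_0(\tau))y(\tau)\,d\tau\qquad(y\in\mathcal X).$$
These integrands are measurable, being limits almost everywhere of difference quotients, and they are bounded by $l(\tau)\|y\|$.

Let $I_0$ be the set of all $\tau\in\,]0,T]$ such that
$$\int_{\tau-s}^\tau\|u_0(\tau')-u_0(\tau)\|\,d\tau'=o(s)\quad\text{as }s\downarrow0. \tag{5}$$
It has full measure, and it equals $]0,T]$ when $u_0\in PC(I,V)$.

We say that *the maximum principle holds* at $(x_0,u_0)$ if there is a nonzero pair $(\lambda,p)\in\Lambda\times\mathcal X^*$ such that
$$A^*p=L^*\lambda \tag{6}$$
and
$$\max\{H(\tau,v)\mid v\in V\}=H(\tau,u_0(\tau))\quad\text{for all }\tau\in I_0, \tag{7}$$
where
$$H(\tau,v)=\langle\lambda,\varphi(\tau,x_0(\tau),v)\rangle+\langle p,\Phi(\tau,x_0(\tau),v)\rangle .$$

**THEOREM 2.** Let $(x_0,u_0)$ be a local solution to (ECP), and assume that:

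(j) $\varphi$ is Hadamard differentiable along $(x_0,u_0)$;

(jj) $\Phi=\Psi+\Theta$, where $\Psi$ is smooth, while $\Theta$ is compact along $x_0$ and differentiable along $(x_0,u_0)$;

(jjj) $\operatorname{codim}A<\infty$.

Then the maximum principle holds at $(x_0,u_0)$. If $A$ is surjective, then $\lambda\ne0$ and
$$H(\tau,v)=\langle\lambda,\varphi(\tau,x_0(\tau),v)+Ly_{\tau,v}\rangle, \tag{8}$$
where $y_{\tau,v}$ is any solution of $Ay=\phi(\cdot,\tau,x_0(\tau),v)$.

If $\dim\mathcal W<\infty$, then (jj) and (jjj) hold as soon as $\Phi$ is differentiable along $(x_0,u_0)$.

*Proof.* We apply Theorem 1 with $\mathcal Y=\mathcal X$, $F(x,u)=x-\widehat\Phi(x,u)$ and $f=\widehat\varphi$.

Let $G$ be differentiable along $(x_0,u_0)$, and let $0\neq y_k\to0$ in $\mathcal X$. The first-order remainder of $G(\tau,\cdot,u_0(\tau))$ at the increment $y_k(\tau)$, divided by $\|y_k\|$, tends to zero almost everywhere and is eventually bounded by $2l(\tau)$. By dominated convergence, $\widehat G(\cdot,u_0)$ is Fréchet differentiable at $x_0$, and its derivative $S_G$ is obtained by differentiating under the integral. The same argument with increments $\varepsilon_ky_k$, where $y_k\to y$, treats Hadamard derivatives. Thus $A$ and $L$ are the derivatives required in Theorem 1, and $S=S_\Psi+S_\Theta$.

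For $(\tau,v)\in I\times V$ put
$$\alpha(\tau,v)=\varphi(\tau,x_0(\tau),v)-\varphi(\tau,x_0(\tau),u_0(\tau)),$$
$$\beta(\tau,v)=\Phi(\tau,x_0(\tau),v)-\Phi(\tau,x_0(\tau),u_0(\tau)),$$
and let $D=\{(-\beta(\tau,v),\alpha(\tau,v))\mid(\tau,v)\in I_0\times V\}$.

Take points $d^j\in D$ corresponding to pairs $(\tau_j,v_j)$, $j=1,\dots,n$. We use the needle variations of [6]. For $t\in\mathbb R^n_+$ put
$$|t|=\sum_jt_j,\qquad a_j=\sum_{k\ge j,\ \tau_k=\tau_j}t_k,\qquad I_j=\,]\tau_j-a_j,\tau_j-a_j+t_j].$$
For small $t$ these intervals are disjoint, and $I_j\subseteq[\tau_j-|t|,\tau_j]\subseteq\,]0,T]$. Let $\omega(t)$ equal $v_j$ on $I_j$ and $u_0$ elsewhere. Then $\omega(t)\in U$, and its values lie in the compact set $V_0=\operatorname{cl}u_0(I)\cup\{v_1,\dots,v_n\}$.

We need two properties of an arbitrary continuous integrand $G$. First, $\widehat G(x,\omega(t))$ is continuous in $(x,t)$. Indeed, if $(x_k,t^k)\to(x,t)$, then the integrands converge except at finitely many points, and their arguments lie in a fixed compact set.

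Second, with $G_0(\tau,v)=G(\tau,x_0(\tau),v)$, we have
$$\widehat G(x,\omega(t))-\widehat G(x,u_0)=\sum_jt_j[G_0(\tau_j,v_j)-G_0(\tau_j,u_0(\tau_j))]+o(\|t\|) \tag{9}$$
as $(x,t)\to(x_0,0)$. The left side is an integral over a set of measure $|t|$, so by (T4) replacing $x$ by $x_0$ changes it by $o(\|t\|)$. Since $G_0$ is continuous on the compact set $I\times V_0$, for every $\eta>0$ there is a $c_\eta$ such that on this set
$$\|G_0(\tau,v)-G_0(\tau',v')\|\le\eta+c_\eta(|\tau-\tau'|+\|v-v'\|).$$
Integrating over the intervals $I_j$ and using (5), we obtain (9).

Now define
$$g(x,t)=S_\Theta(x-x_0)-\widehat\Theta(x,\omega(t))+\widehat\Theta(x_0,\omega(t)),$$
$$h(x,t)=x_0+S_\Psi(x-x_0)-\widehat\Psi(x,\omega(t))-\widehat\Theta(x_0,\omega(t)).$$
We check the conditions of Theorem 1 for small $r$.

*Condition (i):* Continuity was proved above. The identity follows from $A=\mathrm{id}-S_\Psi-S_\Theta$.

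*Condition (ii):* Let $c$ be a bound for $\|d_2\Psi(\tau,x_0(\tau),v)\|$ on $I\times V_0$. Let $\eta(\delta)$ be the supremum of
$$\|d_2\Psi(\tau,x_0(\tau)+w,v)-d_2\Psi(\tau,x_0(\tau),v)\|$$
over $\tau\in I$, $v\in V_0$ and $\|w\|\le\delta$. By (T4), $\eta(\delta)\to0$ as $\delta\to0$. By the mean value theorem, $h(\cdot,t)$ is Lipschitz on $B(x_0,\delta)$ with constant $T\eta(\delta)+2c|t|$.

*Condition (iii):* The vectors $\widehat\Theta(x,\omega(t))/T$ lie in the closed convex hull of a fixed compact set. By (T3), the operator $S_\Theta$ is compact and $g$ has relatively compact range. Applying (9) to $\Theta$, once at $x$ and once at $x_0$, we get
$$g(x,t)=g(x,0)+o(\|t\|)=o(\|x-x_0\|+\|t\|).$$

*Condition (iv):* This is (9) for $G=(-\Phi,\varphi)$.

Theorem 1 now provides a nonzero pair $(\lambda,p)\in\Lambda\times\mathcal X^*$ satisfying (6) and
$$\langle\lambda,\alpha(\tau,v)\rangle+\langle p,\beta(\tau,v)\rangle\le0\quad\text{on }I_0\times V,$$
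which is (7). If $A$ is surjective, then $A^*$ is injective, so $\lambda=0$ would imply $p=0$. Formula (8) follows from $\langle p,Ay_{\tau,v}\rangle=\langle\lambda,Ly_{\tau,v}\rangle$.

Finally, if $\dim\mathcal W<\infty$, every continuous integrand is compact along $x_0$. We may then take $\Psi=0$ and $\Theta=\Phi$. The operator $S$ is compact, and (jjj) follows from the Riesz–Schauder theory. ∎

Formula (8) is Breckner's Hamiltonian. Hence Theorem 2 contains [6, Theorem 2], and shows that the injectivity of $A$, the equicontinuity and boundedness assumptions, and the closedness of $K_2$ and $K_3$ can all be omitted there. It also covers a state constraint $x(I)\subseteq Q$, with $Q$ convex and $\operatorname{int}Q\ne\emptyset$: take $\mathcal Z_2=\mathcal X$, $\varphi_2=\Phi$ and $K_2=C(I,Q)$.

## 5. The Limits of the Maximum Principle

We now fix the equation and a process, and ask whether the maximum principle is a necessary condition for every objective. This way of testing a qualification, by constructing a suitable objective, goes back to F. J. Gould and J. W. Tolle [8] in finite-dimensional programming.

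By a *scalar problem* we mean the maximization of a real integral $\widehat\varphi_1$ over all processes. Formally, $K_1=[0,\infty[$, $K_2=K_3=\mathbb R$ and $\varphi_2=\varphi_3=0$. The multiplier $\lambda$ then reduces to a number $\lambda_1\ge0$.

The *cone of first variations* at $(x_0,u_0)$ is the convex cone
$$\Gamma=\Big\{Ay+\sum_{j=1}^nt_j\beta(\tau_j,v_j)\ \Big|\ y\in\mathcal X,\ n\ge1,\ t_j\ge0,\ (\tau_j,v_j)\in I_0\times V\Big\}.$$
It does not depend on $\varphi$ or on the sets $K_i$.

**THEOREM 3.** Let $\Phi$ be smooth, let $V$ be relatively compact, and let $(x_0,u_0)$ be a process with $u_0\in PC(I,V)$.

(a) If $\Gamma=\mathcal X$, then $\operatorname{codim}A<\infty$. The maximum principle holds with $\lambda\neq0$ for every problem (ECP) that satisfies (j) and has $(x_0,u_0)$ as a local solution.

(b) If $\Gamma$ is not dense in $\mathcal X$, then (6) and (7) hold with $\lambda=0$ and a fixed $p\ne0$, whether or not the process is optimal.

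(c) If $\Gamma$ is dense but different from $\mathcal X$, then $\operatorname{codim}A=\infty$. There is a continuous real function $\varphi_1$, differentiable along $(x_0,u_0)$, such that $(x_0,u_0)$ is a global solution to the scalar problem, but the maximum principle fails.

*Proof.* Put $\Phi_0(\tau,v)=\Phi(\tau,x_0(\tau),v)$. The set $Q=\Phi_0(I\times\operatorname{cl}V)$ is compact.

We first show that, if $\operatorname{codim}A=\infty$, then for all $a,\varepsilon>0$ there is a $p\in\mathcal X^*$ with
$$\|p\|=a,\qquad\|A^*p\|\le\varepsilon,\qquad\sup_{y\in Q}|\langle p,y\rangle|\le\varepsilon. \tag{10}$$
Let $\mathcal Y_0$ be the span of a finite $(\varepsilon/a)$-net of $Q$. The operator from $\mathcal X$ to $\mathcal X/\mathcal Y_0$ induced by $A$ is not surjective. By (T2), some $p$ vanishing on $\mathcal Y_0$ has the first two properties, and the third follows.

Suppose that $\Gamma=\mathcal X$. If $\operatorname{codim}A$ were infinite, then (10) with $a=n$ and $\varepsilon=1$ would give an unbounded sequence of functionals that is bounded at each point of $\Gamma$. This contradicts the uniform boundedness principle. So Theorem 2 applies.

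Next, $(0,p)$ satisfies (6) and (7) exactly when $p$ is nonpositive on $\Gamma$. A nonzero $p$ of this kind exists if and only if $\Gamma$ is not dense. This completes (a) and proves (b).

Suppose now that $\Gamma$ is dense and $\Gamma\ne\mathcal X$. If $\operatorname{codim}A$ were finite, the image of $\Gamma$ in the finite-dimensional space $\mathcal X/\operatorname{ran}A$ would be convex and dense, hence the whole space. Since $\Gamma+\operatorname{ran}A=\Gamma$, we would have $\Gamma=\mathcal X$. Thus $\operatorname{codim}A=\infty$. We construct $\varphi_1$ in four steps.

*Step 1: a penalty that does not affect (6) and (7).* Put $k(\tau)=d_2\Phi(\tau,x_0(\tau),u_0(\tau))$. By (T4), there are $r,M>0$ such that $\|d_2\Phi(\tau,x_0(\tau)+w,v)\|\le M$ whenever $\|w\|\le r$. On $I\times\mathcal W\times\operatorname{cl}V$ define
$$\rho(\tau,w,v)=\sup_{\tau'\in I}\Big\{\|\Phi(\tau,x_0(\tau)+w,v)-\Phi_0(\tau,v)-k(\tau')w\|-|\tau-\tau'|\Big\}.$$
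Since $k$ is bounded, the functions under the supremum form an equicontinuous family. Hence $\rho$ is continuous. It is nonnegative, and $\rho(\tau,w,v)\le2M\|w\|$ for $\|w\|\le r$.

If $\|w\|\le s\le r$, only points with $|\tau-\tau'|\le2Ms$ matter in the supremum. The function $k$ is uniformly continuous on each interval of continuity of $u_0$. Together with (T4) and the mean value theorem, this gives
$$\rho(\tau,w,u_0(\tau))\le e(\tau,s)\|w\|\qquad(\|w\|\le s\le r). \tag{11}$$
Here $e(\tau,s)=2M$ if $\tau$ is within distance $2Ms$ of a jump of $u_0$, and $e(\tau,s)=\eta(s)$ otherwise, where $\eta(s)\to0$ as $s\downarrow0$.

For each $n\ge1$ choose $s_n$ such that
$$0<s_n\le\min\{r/2,6^{-n}\},\qquad\int_0^Te(\tau,2s_n)\,d\tau\le6^{-n}.$$
Let $\chi_n:[0,\infty[\,\to[0,1]$ be continuous, equal to $1$ on $[0,s_n]$ and to $0$ on $[2s_n,\infty[$. Put
$$\Pi(\tau,w,v)=\|w\|^2+\rho(\tau,w,v)+\sum_{n=1}^\infty3^n\chi_n(\|w\|)\rho(\tau,w,v).$$
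The $n$th term of the series is at most $4M2^{-n}$. So $\Pi$ is continuous, and $\Pi(\tau,0,v)=0$.

For $v=u_0(\tau)$, inequality (11) shows that the $n$th term is at most $3^ne(\tau,2s_n)\|w\|$, and that it is $o(\|w\|)$ unless $\tau$ is a jump. The function $\sum_n3^ne(\cdot,2s_n)$ is integrable, hence finite almost everywhere. By dominated convergence for series, $\Pi(\tau,w,u_0(\tau))=o(\|w\|)$ for almost every $\tau$. Consequently, $\Pi(\tau,w-x_0(\tau),v)$ is differentiable along $(x_0,u_0)$, with derivative zero.

*Step 2: estimates for processes.* For a process $(x,u)$ put
$$y=x-x_0,\qquad b=\int_0^T\beta(\tau,u(\tau))\,d\tau,$$
$$R=\int_0^T\rho(\tau,y(\tau),u(\tau))\,d\tau,\qquad J=R+\int_0^T\|y(\tau)\|^2d\tau .$$
Subtracting the two state equations gives
$$Ay-b=\int_0^T[\Phi(\tau,x(\tau),u(\tau))-\Phi_0(\tau,u(\tau))-k(\tau)y(\tau)]\,d\tau .$$
It follows that
$$\|Ay-b\|\le R,\qquad\|y-b\|\le J+M\sqrt{TJ}. \tag{12}$$
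By (T3), all the vectors $b$ lie in one compact set.

We claim that for every $s>0$ there is a $c(s)>0$ such that
$$\|y\|+2T\le c(s)J\quad\text{for all processes with }\|y\|\ge s. \tag{13}$$
By (12), $\|y\|+2T$ is at most a constant multiple of $1+J$. So it suffices to bound $J$ away from zero on these processes. If $J\to0$ along a sequence of them, then (12) and compactness give a subsequence along which $y$ converges uniformly. The limit is zero, because $\int_0^T\|y(\tau)\|^2d\tau\to0$. This contradicts $\|y\|\ge s$, and proves (13).

*Step 3: the objective.* For $p\in\mathcal X^*$ define
$$\nu(p)=\|A^*p\|+\sup\{\langle p,\beta(\tau,v)\rangle\mid(\tau,v)\in I_0\times V\}.$$
The supremum is nonnegative, because $\beta(\tau,u_0(\tau))=0$. The function $\nu$ is weak\* lower semicontinuous. Since $\Gamma$ is dense, $\nu(p)>0$ for $p\ne0$.

We choose $\varepsilon_n$, $p_n$ and $\delta_n$ recursively. Put
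$$\varepsilon_n=2^{-n}\min\{1,\ 1/c(s_n),\ \delta_1/3,\dots,\delta_{n-1}/3\}.$$
Take $p_n$ satisfying (10) with $a=3^n$ and $\varepsilon=\varepsilon_n$, and put
$$\bar p_n=p_1+\dots+p_n,\qquad\delta_n=\min\{\nu(p-\bar p_n)\mid\|p\|\le n\}.$$
The minimum is attained by weak\* compactness. It is positive, because $\|\bar p_n\|>3^n/2>n$.

The series
$$q=\sum_nA^*p_n,\qquad\gamma(\tau,v)=\sum_n\langle p_n,\Phi_0(\tau,v)\rangle$$
converge in norm and uniformly, respectively. Define
$$\varphi_1(\tau,w,v)=\langle q,\Phi(\tau,w,v)\rangle-\gamma(\tau,v)-\Pi(\tau,w-x_0(\tau),v).$$
By Step 1, this function is continuous and differentiable along $(x_0,u_0)$. For every process, (4) gives
$$\widehat\varphi_1(x,u)-\widehat\varphi_1(x_0,u_0)=\sum_n\langle p_n,Ay-b\rangle-\int_0^T\Pi(\tau,y(\tau),u(\tau))\,d\tau . \tag{14}$$

If $\|y\|\le s_n$, then by (12)
$$\langle p_n,Ay-b\rangle\le3^nR=\int_0^T3^n\chi_n(\|y(\tau)\|)\rho(\tau,y(\tau),u(\tau))\,d\tau .$$
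If $\|y\|>s_n$, then by (10) and (13)
$$\langle p_n,Ay-b\rangle\le\varepsilon_n(\|y\|+2T)\le2^{-n}J .$$
Summing over $n$ shows that (14) is nonpositive. Hence $(x_0,u_0)$ is a global solution.

*Step 4: there is no multiplier.* Suppose that a nonzero pair $(\lambda_1,p)$ with $\lambda_1\ge0$ satisfies (6) and (7). Since $\Gamma$ is dense, $\lambda_1\ne0$, and we may take $\lambda_1=1$.

The derivative of $\widehat\varphi_1(\cdot,u_0)$ at $x_0$ is $S^*q=q-A^*q$. For $\tilde p=p+q$, relations (6) and (7) therefore become
$$A^*\tilde p=\sum_nA^*p_n,\qquad\langle\tilde p,\beta(\tau,v)\rangle\le\sum_n\langle p_n,\beta(\tau,v)\rangle\quad\text{on }I_0\times V.$$
For every $N\ge1$ it follows that
$$\nu(\tilde p-\bar p_N)\le3\sum_{n>N}\varepsilon_n\le2^{-N}\delta_N .$$
For $N\ge\|\tilde p\|$ this contradicts the definition of $\delta_N$. ∎

In particular, under the assumptions of Theorem 3, case (c) occurs whenever $\operatorname{ran}A$ is dense and not closed, whatever the nonlinear terms are. For equations in which state and control are separated, the failure often occurs already with a smooth objective.

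**COROLLARY.** In case (c) of Theorem 3, suppose that $\Phi(\tau,w,v)=\Phi_1(\tau,w)+\Phi_2(\tau,v)$. Suppose also that either $\Phi_1$ is linear in $w$, or the norm of $\mathcal W$ is continuously Fréchet differentiable away from $0$. Then there is a scalar problem with smooth $\varphi_1$ for which $(x_0,u_0)$ is a local solution and the maximum principle fails.

*Proof.* In the linear case every process satisfies $Ay=b$, so $\Pi$ can be omitted.

In the other case, $k$ is continuous and $\rho$ does not depend on $v$. Thus (11) holds for all $v$ with $e(\tau,s)=\eta(s)$, and $\Pi(\tau,w,v)=o(\|w\|)$ uniformly in $(\tau,v)$. Choose a continuous nondecreasing function $\theta$ with $\theta(0)=0$ such that $\Pi(\tau,w,v)\le\|w\|\theta(\|w\|)$ for $\|w\|\le r$. The function
$$w\longmapsto\int_0^{2\|w\|}\theta(s)\,ds$$
is continuously differentiable, vanishes at $0$ together with its derivative, and majorizes $\Pi$ for $\|w\|\le r$. Using it in place of $\Pi$ preserves local optimality and leaves Step 4 unchanged. ∎

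If only the linearized kernel is prescribed, no restriction on $V$ or $\mathcal W$ is needed.

**THEOREM 4.** Let $k(\sigma,\tau)$ be a norm continuous family of bounded linear operators on $\mathcal W$, indexed by $I\times I$, and let $Ay=y-\int_0^Tk(\cdot,\tau)y(\tau)\,d\tau$. Consider all problems (ECP) with smooth $\varphi$ and $\Phi$ and arbitrary control sets, and all their local solutions at which the linearized operator is $A$.

(a) The maximum principle holds at all these solutions if and only if $\operatorname{codim}A<\infty$.

(b) It holds at all of them with $\lambda\ne0$ if and only if $A$ is surjective.

*Proof.* Both conditions are sufficient by Theorem 2.

(a) Let $\operatorname{codim}A=\infty$. Then some discontinuous linear functional $\mu$ on $\mathcal X$ vanishes on $\operatorname{ran}A$. If the range is closed, take a discontinuous functional on the infinite-dimensional quotient. Otherwise take a functional that vanishes on the range but not on its closure. The graph of $\mu$ is dense in $\mathcal X\times\mathbb R$. Let $\Omega$ be its intersection with the unit ball.

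Let $V$ be the set of standard unit vectors $e_a$ $(a\in\Omega)$ of $\mathcal V=\ell^1(\Omega)$. Let $(b,c):\mathcal V\to\mathcal X\times\mathbb R$ be the continuous linear operator sending $e_a$ to $a$. Consider the scalar problem with
$$\Phi(\tau,w,v)=k(\cdot,\tau)w+b(v),\qquad\varphi_1(\tau,w,v)=c(v).$$
Each control has relatively compact range, and so takes only finitely many values. Every process therefore satisfies
$$\widehat\varphi_1(x,u)=\mu\Big(\int_0^Tb(u(\tau))\,d\tau\Big)=\mu(Ax)=0 .$$
Thus $x_0=0$, $u_0\equiv e_{(0,0)}$ is a solution. Condition (7) says that $(p,\lambda_1)$ is nonpositive on $\Omega$, hence on the dense graph of $\mu$. This forces $(p,\lambda_1)=0$.

(b) Let $y_0\notin\operatorname{ran}A$. Take $V=[-1,1]$, $\Phi=k(\cdot,\tau)w+v^2y_0$ and $\varphi_1=v$. Every process has $u=0$ almost everywhere, so $(0,0)$ is a solution. The inequality $\lambda_1v+v^2\langle p,y_0\rangle\le0$ on $V$ forces $\lambda_1=0$. ∎

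We end with three remarks on the hypotheses.

**Remark 1.** In the example for Theorem 4(a), the set $V$ is closed and bounded, and $\Gamma=\mathcal X$. So relative compactness of $V$ cannot be weakened to boundedness in Theorem 3(a).

**Remark 2.** In infinite dimensions, (jj) cannot in general be replaced by differentiability of $\Phi$ along the process, even if $A=\mathrm{id}$. Following J. Dieudonné [7], take $\mathcal W=c_0$, $T=1$, $V=[0,1]$ and
$$\phi(\sigma,\tau,w,v)=v\,\big(\sqrt{|w_n|}+1/n\big)_{n\ge1},\qquad\varphi_1=v .$$
Every state is a constant $w$. If $a=\int_0^1u(\tau)\,d\tau>0$, then (4) gives $w_n\ge a^2$ for all $n$, which is impossible in $c_0$. Hence $(0,0)$ solves the scalar problem. Here $A=\mathrm{id}$ and $L=0$, so (6) gives $p=0$, and (7) then gives $\lambda_1=0$.

**Remark 3.** The objective in Theorem 3(c) cannot always be chosen smooth. Take $\mathcal W=\ell^2$, $T=1$, $V=\{0,1\}$ and
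$$\phi(\sigma,\tau,w,v)=(1-v)w+v\,b(\tau),\qquad b(\tau)=(2^{-n}\cos n\pi\tau)_{n\ge1}.$$
At the process $(0,0)$ we have $Ay=y-\bar y$, where $\bar y$ is the mean of $y$, so $\operatorname{codim}A=\infty$. The functions $\langle\xi,b(\cdot)\rangle$, $\xi\in\ell^2$, form a dense subspace of the continuous functions with mean zero. Only $\xi=0$ gives a nonpositive one. Hence $\Gamma$ is dense, and we are in case (c).

Let $(0,0)$ be a local solution to a scalar problem with smooth $\varphi_1$, and put $a(\tau)=\alpha(\tau,1)$. Every constant state forms a process with $u=0$, so $L$ vanishes on constants. The pair $\lambda_1=1$, $\langle p,y\rangle=Ly+\langle\xi,\bar y\rangle$ therefore satisfies (6). It satisfies (7) if $a+\langle\xi,b\rangle\le0$.

Since $(0,1)$ is also a process, $\int_0^1a(\tau)\,d\tau\le0$. If this integral is negative, a suitable $\xi$ exists by density. If it is zero, then $(0,1)$ is a local solution too, and its linearized operator is the identity. Theorem 2, applied there, gives a $\xi$ with $a+\langle\xi,b\rangle\ge0$. This continuous function has mean zero, so it vanishes. Thus the maximum principle is necessary at $(0,0)$ for every smooth scalar problem, although by Theorem 3 it fails for one whose integrand is only differentiable along the process.
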